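# The Exact Complexity of Selecting Crossmatch Tests in Pairwise Kidney Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

The selection problem asks which potential exchanges should be tested, within a given budget, so as to maximize the expected number of transplants. For pairwise exchanges with independent failures, Smeulders, Bartier, Crama and Spieksma proved that it is NP-hard. We show that its decision version is complete for $\mathrm{NP}^{\mathrm{PP}}$, a class that contains the whole polynomial hierarchy. This holds on bipartite graphs in which all vertices share one success probability and all edges share another, for any two fixed positive rational probabilities that are not both 1. For the same probabilities, we show that the problem has no polynomial-time approximation scheme unless P = NP, even on bipartite graphs of maximum degree five.

## 1 Introduction: selecting crossmatch tests

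A kidney exchange program looks for transplants within a pool of incompatible patient-donor pairs. Not every exchange that looks feasible can be carried out: a pair may withdraw, or a *crossmatch test* may reveal an incompatibility. Since tests are costly, the program must decide which ones to perform.

Smeulders et al. [2022] call this the *selection problem*. At most $B$ potential exchanges are selected and tested, after which an optimal solution is computed among those that survive. When only pairwise exchanges are allowed, the task is to choose $B$ edges of a graph so as to maximize the expected size of a maximum matching.

Smeulders et al. prove that this problem is NP-hard, both for edge failures and for vertex failures. Their reductions combine elements that never fail with elements whose success probability tends to zero as the instance grows. Three questions remain. Does the exponential number of failure scenarios make the problem harder than NP? Is it still hard when all probabilities equal the same constant, as in their experiments? And can it be approximated arbitrarily well?

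We answer these questions for pairwise exchanges, without chains and with independent failures.

- We show that the decision problem is $\mathrm{NP}^{\mathrm{PP}}$-complete, even on bipartite graphs, for every fixed pair of rational vertex and edge probabilities $(p_V,p_E)\in(0,1]^2$ other than $(1,1)$. The remaining case is polynomially solvable (Section 3).
- For the same pairs, we show that finding an optimal selection is $\mathrm{NP}^{\mathrm{PP}}$-hard even when its value is not requested (Section 3.4).
- For the same pairs, we exclude a polynomial-time approximation scheme, unless P = NP, on bipartite graphs of maximum degree five (Section 4).

## 2 Problem statement

We discuss related work in Section 2.1, and define the problem in Section 2.2.

### 2.1 Literature review

The closest results are Theorems 1 and 2 of Smeulders et al. [2022]. They are stated as NP-completeness results, but the reductions establish NP-hardness only. Our Theorem 1 shows that membership in NP would collapse the polynomial hierarchy. Their result for an explicit list of scenarios is not affected, since that version does belong to NP. We are not aware of stronger hardness results for the selection problem with independent failures.

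Several neighboring problems are known to be hard. Blum et al. [2013] prove NP-hardness when the number of tests is bounded at each vertex. McElfresh et al. [2020] study pre-screening under a fixed matching policy, where NP-hardness is inherited from the clearing problem. Teng and Yang [2026] prove APX-hardness and #P-hardness results for online stochastic matching.

A different line of work, initiated by Blum et al. [2015], compares a sparse selection with testing all edges. Behnezhad et al. [2020] obtain a factor $1-\varepsilon$ with a number of tests per vertex that depends only on $\varepsilon$ and the smallest edge probability. This does not conflict with Section 4, where a prescribed budget must be respected.

We borrow some ideas. Encoding cliques as violations of Hall's condition goes back to Stockmeyer; see McCormick [1983]. Lemma 1 uses the familiar graph of consistent partial assignments, as in Feige et al. [1996]. In Section 4, the edges of a cubic graph become rare interactions whose first-order effect is the size of a cut. Teng and Yang [2026] use this device in their online model.

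### 2.2 The selection problem

As in Smeulders et al. [2022], the case of cycle length $K=2$ and chain length $L=0$ is modelled by an undirected graph $G=(V,E)$. Each vertex $v$ is *present* with probability $p(v)$, and each edge $e$ *passes* with probability $p(e)$, all independently. Given a selection $E^*\subseteq E$, an edge is *live* if it is selected, it passes, and both its endpoints are present. Let $F(E^*)$ be the expected size of a maximum matching of live edges.

**Problem:** DecSP

**Instance:** A simple graph $G=(V,E)$, rational vertex and edge probabilities, an integer $B$ and a rational $Z$, with all numbers in binary.

**Question:** Is there a selection $E^*$ with $|E^*|\le B$ and $F(E^*)\ge Z$?

We write DecSP$(p_V,p_E)$ for the case where every vertex has probability $p_V$ and every edge has probability $p_E$. The problems DecSPedge and DecSPvertex of Smeulders et al. contain DecSP$(1,p)$ and DecSP$(p,1)$, respectively.

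The class PP captures the comparison of a #P function with a threshold. The class $\mathrm{NP}^{\mathrm{PP}}$ is NP with a PP oracle, and it contains the polynomial hierarchy [Toda, 1991]. The following problem is $\mathrm{NP}^{\mathrm{PP}}$-complete under polynomial-time many-one reductions [Littman et al., 1998].

**Problem:** E-MAJSAT

**Instance:** A Boolean formula $\varphi(x,y)$, with $x,y\in\{0,1\}^n$.

**Question:** Writing $f(x)$ for the number of $y$ that make $\varphi(x,y)$ false, is there an $x$ with $f(x)<2^{n-1}$?

Dummy variables allow us to assume that the two blocks have equal length, and that $n$ exceeds any given constant.

## 3 The complexity of the selection problem

**Theorem 1.** *DecSP belongs to $\mathrm{NP}^{\mathrm{PP}}$. For all fixed rationals $p_V,p_E\in(0,1]$ with $p_Vp_E<1$, DecSP$(p_V,p_E)$ is $\mathrm{NP}^{\mathrm{PP}}$-complete under polynomial-time many-one reductions, even on bipartite graphs.*

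In particular, DecSPedge and DecSPvertex are $\mathrm{NP}^{\mathrm{PP}}$-complete. When $p_V=p_E=1$, the optimum is the minimum of $B$ and the matching number of $G$.

The reduction builds a graph in which one side is almost always matched completely. There are two significant exceptions. The more likely one is an isolated vertex, and it dictates how many edges must be selected at each vertex. The less likely one is a large violation of Hall's condition, and it encodes E-MAJSAT. Sections 3.1 and 3.2 give the construction, Section 3.3 evaluates selections, and Section 3.4 completes the proof.

We use the constants
$$\alpha=p_Vp_E,\quad r=p_V(1-\alpha),\quad r'=r(1-\alpha),\quad \pi=rp_E=\alpha(1-\alpha),\quad \theta=1-\pi .$$
Constants in asymptotic notation depend only on $p_V$ and $p_E$.

### 3.1 From formulas to cliques

Let $c$ be the least integer with $4^n(1-\alpha)^c\le 1/4$, and put $k=nc$. Define
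$$T=\{1,\dots,n\}\times\{0,1\}\times\{1,\dots,c\},\qquad S_x=\{(i,x_i,j): 1\le i\le n,\ 1\le j\le c\}.$$
Consider the following list of subsets of $T$.

- *Formula sets.* For each $(x,y)$, include $T\setminus S_x$ if $\varphi(x,y)$ is false, and include $T$ otherwise.
- *Consistency sets.* Include $M=\lceil 2^n/\alpha^2\rceil$ copies of each of the $nc^2$ pairs $\{(i,0,j),(i,1,j')\}$.
- *Padding.* Include $M_0$ copies of the empty set, where $M_0\ge0$ is least such that the length of the list is a power of two.

The list is exponentially long, but its length and any specified entry can be computed in polynomial time.

**Lemma 1.** *In polynomial time, one can construct an integer $w\ge3$ and a graph $H$ with $m$ edges and at most $m+1$ vertices, and identify $T$ with a subset of $E(H)$, such that the following holds. If $\mathcal A$ is the family of edge sets of the $w$-cliques of $H$, then the sets $A\cap T$, $A\in\mathcal A$, form the above list, with multiplicities.*

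*Proof.* Construct a Boolean circuit of fan-in at most two that maps an index to the corresponding entry of the list, with a separate output wire for each element of $T$. The vertices of $H$ are partial assignments to the wires, grouped in parts:

- one part containing only the empty assignment;
- for each wire, a part containing its two values;
- for each gate, a part containing the assignments to its input and output wires that respect the gate.

Join two vertices of different parts if they agree on their common wires, and let $w$ be the number of parts. The $w$-cliques correspond bijectively to the computations of the circuit, and hence to the indices. Identify each element of $T$ with the edge between the empty assignment and the value 1 of its output wire. The bound on the number of vertices holds because the empty assignment is adjacent to all others. □

Put $\kappa=\binom w2\le m$. Any $\kappa$ edges of $H$ span at least $w$ vertices, with equality exactly for the members of $\mathcal A$. Notice also that $4^n\le|\mathcal A|\le2^m$. We assume throughout that $m$ is sufficiently large.

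### 3.2 The instance of the selection problem

Let $t=m^4$ and $N=t^8$, and write $1-\alpha=a/b$ with positive integers $a,b$. We first build the vertex set of $G$.

- For each $e\in E(H)$, there is a set $U_e$ of $at^3N$ vertices. One of them is the *terminal* of $e$, and the others are *ordinary*. Let $U$ be the union of these sets.
- For each $e\in E(H)$, there is a set $R_e$ of $(bt^3+t)N$ vertices. For each $v\in V(H)$, there is a set $R_v$ of $N$ vertices. There is also a set $R_0$ of $\kappa tN$ vertices. Let $R$ be the union of all these sets.
- There is one further vertex, the *hub*.
- Each vertex of $R$ has one pendant *leaf*, and the hub has two.

For $e=vv'$, put $\Gamma_e=R_e\cup R_0\cup R_v\cup R_{v'}$. For $A\subseteq E(H)$, let $U_A$ and $\Gamma_A$ be the unions of $U_e$ and $\Gamma_e$ over $e\in A$.

The remaining edges depend on a probability that we define next. Suppose that all leaf edges are selected. A vertex of $R$, or the hub, is *available* if it is present and has no live leaf edge. These events are independent, with probability $r$ for a vertex of $R$ and $r'$ for the hub. For nonempty $A\subseteq E(H)$, let
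$$X_A=\#\{\text{present vertices of }U_A\}-\#\{\text{available vertices of }\Gamma_A\}.$$
We call $A$ *critical* if $X_A\ge-N/m$. The distribution of $X_A$ is the same for all $A\in\mathcal A$, and for such $A$ we put
$$\gamma=\Pr[X_A\ge1],\qquad \mu=\mathbb E[X_A^+].$$

A quantity is *negligible* if it is at most $\gamma e^{-\Omega(t)}$. This property is preserved under multiplication by $2^{O(m)}$.

**Lemma 2.**

(a) *We have $\ln(1/\gamma)=\Theta(\kappa t^7)$, and each $A\in\mathcal A$ is critical with probability at most $\gamma^{1-o(1)}$.*

(b) *The probability that a nonempty set outside $\mathcal A$ is critical, or that two distinct members of $\mathcal A$ are critical, is negligible.*

*Proof.* See Appendix A. □

Let $d$ be the least integer with $\theta^d\le\gamma^{0.9}$. Then $\theta^d=\Theta(\gamma^{0.9})$ and $d=\Theta(\kappa t^7)$, so that $d+1\le N/m$.

If $\alpha$ has reduced denominator $q>1$, then $1-\alpha$ and $\theta=1-\alpha+\alpha^2$ have reduced denominators $q$ and $q^2$. Hence $1-\alpha$ is not a power of $\theta$, and there is an integer $j_0\ge0$ with $\theta^{j_0+1}<1-\alpha<\theta^{j_0}$. Put $D=d-1-j_0$ and $\rho=\pi(1-\alpha)\theta^D$. Then $\rho/\theta^d$ is a constant, and
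$$\pi\theta^d<\rho<\pi\theta^{d-1}.\tag{1}$$

Besides the leaf edges, $G$ has the following edges.

- Each ordinary vertex of $U_e$ is joined to all of $\Gamma_e$.
- The terminal of $e$ is joined to $D$ fixed vertices of $R_e$.
- If $e\in T$, its terminal is also joined to the hub, by a *hub edge*.

The graph is bipartite, with $R$ and the hub on one side. We set
$$B=(|R|+2)+d(|U|-m)+Dm+k.$$

A selection is *regular* if it consists of all leaf edges, all edges between terminals and $R$, exactly $d$ edges at each ordinary vertex, and exactly $k$ hub edges. Its hub edges correspond to a $k$-subset of $T$, its *hub set*.

### 3.3 The value of a selection

Suppose that all leaf edges are selected. We may match each vertex that has a live leaf edge to a leaf, without decreasing the matching number. What remains is the graph of live edges between $U$ and the available vertices. Write $\mathcal N$ for neighborhoods in this graph. By the defect form of Hall's theorem, the number of present vertices of $U$ left unmatched by a maximum matching is
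$$\Delta=\max_P\,\bigl(|P|-|\mathcal N(P)|\bigr),\tag{2}$$
where $P$ ranges over the sets of present vertices of $U$. Consequently,
$$F(E^*)=F_0-\mathbb E\Delta,\qquad F_0=p_V\bigl(|U|+\alpha|R|+1-(1-\alpha)^2\bigr).\tag{3}$$

Let $J\le\Delta$ count the present vertices of $U$ that are isolated in this graph. For every regular selection, $\mathbb EJ$ equals
$$\Phi=p_V\bigl((|U|-m)\theta^d+m\theta^D-k\rho\bigr)=o(1).$$

**Lemma 3.** *If $|E^*|\le B$ and $E^*$ is not regular, then $F(E^*)\le F_0-\Phi-\Omega(\gamma^{0.9})$.*

*Proof.* Every edge is a leaf edge or meets $U$. A matching is therefore no larger than the number of present vertices of $U$ plus the number of non-leaf vertices with a live leaf edge. If a leaf edge is not selected, this gives $F(E^*)\le F_0-p_V\alpha(1-\alpha)$, which suffices.

Assume now that all leaf edges are selected. For $z\in U$, let $\deg(z)$ be its degree in $E^*$, and let $\iota(z)$ be the probability that it is isolated, given that it is present. We minimize $\iota(z)+\rho\deg(z)$ separately for each $z$.

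- For an ordinary vertex of degree $j$, we have $\iota(z)=\theta^j$. The $j$-th edge lowers $\iota(z)$ by $\pi\theta^{j-1}$. By (1), the minimum is attained at $j=d$, and every other degree exceeds it by $\Omega(\theta^d)$.
- For a terminal with $j$ edges to $R$ and $i\in\{0,1\}$ hub edges, we have $\iota(z)=\theta^j(1-i\pi(1-\alpha))$. Each of its $D$ edges to $R$ lowers $\iota(z)$ by at least $\pi\theta^D=\rho/(1-\alpha)$. Hence $j<D$ exceeds the minimum by $\Omega(\theta^d)$. When $j=D$, both values of $i$ attain the minimum.

Now write
$$\mathbb EJ/p_V=\sum_{z\in U}\bigl(\iota(z)+\rho\deg(z)\bigr)-\rho\sum_{z\in U}\deg(z).$$
The regular selections are exactly those that minimize every term of the first sum and exhaust the budget. Every other feasible selection thus has $\mathbb EJ\ge\Phi+\Omega(\theta^d)$. The claim follows from (3). □

For a $k$-subset $S$ of $T$ and $A\in\mathcal A$, let $\chi_A=1$ if the hub is available and has a live edge to the terminal of some $e\in S\cap A$. Let $\chi_A=0$ otherwise. Define
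$$Q(S)=\sum_{A\in\mathcal A}\mathbb E\bigl[(X_A-\chi_A)^+\bigr].$$

**Lemma 4.** *There is a negligible $\epsilon$ such that, for every $k$-subset $S$ of $T$:*

(a) *every regular selection with hub set $S$ has $\mathbb E\Delta\ge\Phi+Q(S)-\epsilon$;*

(b) *some regular selection with hub set $S$ has $\mathbb E\Delta\le\Phi+Q(S)+\epsilon$.*

*Proof.* See Appendix B. □

It remains to compute $Q(S)$. Fix $A\in\mathcal A$. To each of its $\kappa$ terminals, associate the indicator $\xi_i$ that the terminal is present and its hub edge passes. For a terminal without a hub edge, use an independent coin of probability $p_E$. Put
$$\psi(j)=\Pr[X_A\ge1,\ \xi_1=\dots=\xi_j=0],\qquad \Psi(S)=\sum_{A\in\mathcal A}\psi(|S\cap A|).$$
By symmetry, $\psi$ depends neither on $A$ nor on the order of the terminals. Since $X_A$ is an integer, $\mathbb E[(X_A-\chi_A)^+]=\mu-\Pr[X_A\ge1,\chi_A=1]$. The availability of the hub is independent of $X_A$ and the $\xi_i$, so
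$$Q(S)=|\mathcal A|(\mu-r'\gamma)+r'\Psi(S).\tag{4}$$

**Lemma 5.** *Let $\Psi_0=Mnc^2\psi(1)+M_0\gamma$. For every $x$,*
$$\gamma f(x)\le\Psi(S_x)-\Psi_0\le\gamma\bigl(f(x)+\tfrac14\bigr).$$
*Every other $k$-subset $S$ of $T$ has $\Psi(S)-\Psi_0\ge2^n\gamma$.*

*Proof.* Increasing events on independent variables are nonnegatively correlated [Harris, 1960]. The events $X_A\ge1$ and $\xi_i=1$ are increasing in the presence of vertices of $U$, the unavailability of vertices of $R$, and the passing of hub edges. Hence
$$\psi(j)\le(1-\alpha)^j\gamma,\qquad \psi(0)-2\psi(1)+\psi(2)=\Pr[X_A\ge1,\ \xi_1=\xi_2=1]\ge\alpha^2\gamma .$$

By Lemma 1, $\Psi(S)$ is a sum over the list of Section 3.1. The padding contributes $M_0\gamma$. Let $n_j$ be the number of consistency pairs that meet $S$ in $j$ elements. Every element of $T$ lies in $c$ pairs, so $n_1+2n_2=ck=n_0+n_1+n_2$, that is, $n_0=n_2$. The consistency sets therefore contribute
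$$Mnc^2\psi(1)+Mn_2\bigl(\psi(0)-2\psi(1)+\psi(2)\bigr).$$
If $n_2\ge1$, the second term is at least $2^n\gamma$. If $n_2=0$, every pair meets $S$ exactly once, which happens precisely when $S=S_x$ for some $x$.

Finally, exactly $f(x)$ formula sets are disjoint from $S_x$, and each contributes $\gamma$. The others meet $S_x$ in at least $c$ elements, and together contribute at most $4^n(1-\alpha)^c\gamma\le\gamma/4$. □

### 3.4 Completing the reduction

*Proof of Theorem 1.* For membership, write the probabilities as $a_i/b_i$, and represent the failures by a uniformly random element of $\prod_i\{1,\dots,b_i\}$. Then $F(E^*)\prod_ib_i$ counts the pairs consisting of such an element and an integer between 1 and the resulting matching number. This is a #P function. We can thus guess $E^*$ and test $F(E^*)\ge Z$ with one PP query.

For hardness, take $G$ and $B$ as above, and set
$$F_1=F_0-\Phi-|\mathcal A|(\mu-r'\gamma)-r'\Psi_0,\qquad Z=F_1-r'\gamma\bigl(2^{n-1}-\tfrac12\bigr).$$
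The graph has polynomial size, and $|\mathcal A|$ is the known length of the list. The numbers $\gamma$, $\mu$ and $\psi(1)$ are computed exactly from binomial distributions with polynomially many trials. We find $d$ by testing $\theta^{10d}\le\gamma^9$. The reduction therefore takes polynomial time.

By (3), (4) and Lemma 4, the best regular selection with hub set $S$ has value within $\epsilon=o(\gamma)$ of
$$F_1-r'\bigl(\Psi(S)-\Psi_0\bigr).\tag{5}$$
Since $\mu\le|U|\gamma$, both (5) and $Z$ lie within $2^{O(m)}\gamma=o(\gamma^{0.9})$ of $F_0-\Phi$. By Lemma 3, a feasible selection that is not regular is neither optimal nor of value at least $Z$.

We claim that $\varphi$ is a yes-instance if and only if some feasible selection has value at least $Z$.

⇒ Suppose that $f(x)\le2^{n-1}-1$. By Lemma 5 and (5), some regular selection with hub set $S_x$ has value at least $Z+r'\gamma/4-\epsilon>Z$.

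⇐ Suppose that $f(x)\ge2^{n-1}$ for all $x$. By Lemma 5 and (5), every regular selection has value at most $Z-r'\gamma/2+\epsilon<Z$. □

Evaluating the objective is not the only source of difficulty: knowing an optimal selection already decides the instance.

**Corollary 1.** *Fix rationals $p_V,p_E\in(0,1]$ with $p_Vp_E<1$. An instance of any problem in $\mathrm{NP}^{\mathrm{PP}}$ can be transformed in polynomial time into a bipartite selection instance with these probabilities and a designated edge. This edge belongs to every optimal selection if the answer is yes, and to none otherwise.*

*Proof.* Given $\varphi$, add variables $x_0$ and $y_0$. Let the new formula equal $\varphi(x,y)$ when $x_0=1$, and $y_0\vee(y_1\wedge\dots\wedge y_n)$ when $x_0=0$. The number of falsifying assignments is $2f(x)$ in the first case, and $2^n-1$ in the second. Thus all minimizers of this number have $x_0=1$ for a yes-instance, and all have $x_0=0$ for a no-instance.

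Apply the reduction to the new formula. By Lemma 5 and (5), the hub set of every optimal selection encodes a minimizer. Designate a hub edge that represents $x_0=1$. □

## 4 The complexity of approximation

The gap in Section 3 is exponentially small, and the degrees are large. A different reduction gives a constant gap with bounded degrees.

**Theorem 2.** *Fix rationals $p_V,p_E\in(0,1]$ with $p_Vp_E<1$. There is an $\varepsilon>0$ for which it is NP-hard to find a feasible selection of value at least $1-\varepsilon$ times the optimum, even on bipartite graphs of maximum degree five with these probabilities.*

*Proof.* For some $\varepsilon_0>0$, approximating the maximum cut of a simple cubic graph within a factor $1-\varepsilon_0$ is NP-hard [Alimonti and Kann, 2000]. In this section, let $H$ consist of two disjoint copies of such a graph, and let $n=|V(H)|$. Taking complementary sides in the two copies shows that some maximum cut of $H$ has $n/2$ vertices on each side. We construct $G$ as follows.

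- Replace every edge of $H$ by a path with $2\ell$ edges, where the constant $\ell$ is chosen below.
- For each $v\in V(H)$, add a vertex $h_v$ with four pendant leaves, and add the *optional edge* $vh_v$.

This graph is bipartite and has maximum degree five. Set $B=|E|-n/2$, and let $\alpha=p_Vp_E$ as before.

We first show that any feasible selection can be changed, in polynomial time and without loss, into one that omits exactly $n/2$ optional edges and nothing else. We use two observations.

- Adding an edge adjacent to $j$ selected edges gains at least $p_V\alpha(1-\alpha)^j$. As $G$ has no triangles, this is the probability that the edge is live and those $j$ edges are not.
- Deleting $vh_v$ when $j$ leaf edges at $h_v$ are selected loses at most $p_V\alpha(1-\alpha)^j$. Indeed, a loss requires that $vh_v$ is live and those leaf edges are not.

Extend the selection to exactly $B$ edges. Whenever $vh_v$ is selected and a leaf edge at $h_v$ is not, exchange the two. Afterwards, as long as a non-optional edge is missing, exchange a selected optional edge for it. Every non-optional edge is adjacent to at most four edges, so none of these exchanges decreases the value.

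The selection is now described by the set $S$ of the $n/2$ vertices whose optional edges are selected. Denote it by $E_S$.

Call a path *intact* if its inner vertices are present and its edges pass. Paths are intact independently, with probability $\beta=p_V^{2\ell-1}p_E^{2\ell}$. Condition on the spanning subgraph of $H$ formed by the intact paths. Different components of this subgraph are not connected by live edges. Hence the gain from the optional edges is a sum over the components $C$, and each term lies between 0 and $|C|$.

A one-vertex component has the same expected gain for every vertex of $S$. For a two-vertex component, let $g_j$ be the expected gain when $j$ of its vertices lie in $S$. These values do not depend on the component, because $H$ is simple and cubic. We claim that
$$\eta:=2g_1-g_2\ge p_V^2\alpha^2(1-\alpha)^{12}.\tag{6}$$

To see this, consider a component $\{v,v'\}$ in any outcome. If $h_v$ has a live leaf edge, then $vh_v$ is irrelevant. Otherwise, selecting $vh_v$ amounts to adding the vertex $h_v$ to the graph. The same holds for $h_{v'}$, which lies on the same side. The matching number is submodular in the vertices of one side, being the rank function of a transversal matroid. So the joint gain never exceeds the sum of the two separate gains.

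Suppose next that both optional edges are live, while the eight leaf edges and the first edges of the four other paths at $v$ and $v'$ are not. This has probability at least the right-hand side of (6), since conditioning on those four paths not being intact only helps. On the path from $v$ to $v'$, each optional edge then gains 1, and together they also gain 1. This proves (6).

An edge of $H$ forms a two-vertex component with probability $\beta(1-\beta)^4$. The number of edges inside $S$ is $3n/4-\mathrm{cut}(S)/2$. Moreover, $H$ has $3n$ pairs of adjacent edges, so larger components contain at most $9\beta^2n$ vertices in expectation. It follows that
$$F(E_S)=F_2+\tfrac12\beta(1-\beta)^4\eta\,\mathrm{cut}(S)+\mathrm{err}(S),\qquad 0\le\mathrm{err}(S)\le9\beta^2n,$$
where $F_2$ does not depend on $S$.

The optimum is at most $|V|\le(3\ell+6)n$. A $(1-\varepsilon)$-approximate selection therefore yields a cut that misses the maximum by at most
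$$\frac{2\bigl(9\beta^2+\varepsilon(3\ell+6)\bigr)}{\beta(1-\beta)^4\eta}\,n .$$
The bound (6) is independent of $\ell$, whereas $\beta\to0$ as $\ell$ grows. Choosing first $\ell$ and then $\varepsilon$ makes this error at most $3\varepsilon_0n/4$. The maximum cut of $H$ is at least $3n/4$, so the better of the two copies gives a $(1-\varepsilon_0)$-approximate cut of the original graph. □

Some constant factor is always attainable for fixed probabilities: a maximum matching, truncated to $B$ edges, achieves $p_V^2p_E$ times the optimum.

## 5 Conclusions

For pairwise exchanges with independent failures, the selection problem passes from polynomial time to $\mathrm{NP}^{\mathrm{PP}}$-completeness as soon as vertices or edges fail at any fixed rational rate strictly between 0 and 1. Consequently, unless the polynomial hierarchy collapses, no integer linear program constructed in polynomial time can have the optimal value of the selection problem on all instances. This supports the use of sampled scenarios by Smeulders et al. [2022].

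Two questions remain open. Theorem 1 uses large degrees, and we do not know whether it holds for bounded degrees. Theorem 2 gives a small constant that depends on the probabilities, and the best possible approximation factor is undetermined.

## Appendix A: The probability of a critical set

*Proof of Lemma 2.* We use two standard estimates. Let $X$ be a sum of independent variables, each within 2 of its mean, and let $\omega$ be its variance. Bernstein's inequality gives
$$\Pr[X\ge\mathbb EX+\lambda]\le\exp\Bigl(-\frac{\lambda^2}{2\omega+4\lambda/3}\Bigr).\tag{7}$$

For fixed $q\in(0,1)$, Stirling's formula shows that a binomial variable with $h$ trials takes an integer value $hq+g$, where $g=o(h)$, with probability
$$\exp\Bigl(-\frac{g^2}{2hq(1-q)}+O\bigl(|g|^3/h^2+\log h\bigr)\Bigr).$$
Now $X_A$ is a difference of two independent binomial variables, the first of which is constant if $p_V=1$. Split a deviation $\lambda$ between them in proportion to their variances, rounding so that both take integer values and the total deviation is at least $\lambda$. This gives a lower bound matching (7). For $0<\lambda=o(\omega)$, we obtain
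$$-\ln\Pr[X_A\ge\mathbb EX_A+\lambda]=\frac{\lambda^2}{2\omega}\bigl(1+O(\lambda/\omega)\bigr)+O(\log\omega).\tag{8}$$

Let $A$ have $j\ge1$ edges spanning $u\le m+1$ vertices. Put $\sigma=ap_V(1-p_V)+br(1-r)>0$. Since $p_Va=rb$,
$$\mathbb EX_A=-rN\bigl(t(j+\kappa)+u\bigr),\qquad \operatorname{Var}X_A=j\sigma t^3N\bigl(1+O(m/t^2)\bigr).$$

Set $\delta=1/(\kappa t)$, and consider a threshold $\tau$ with $|\tau|\le N/m$. The deviation $\lambda=\tau-\mathbb EX_A$ equals $|\mathbb EX_A|(1+O(\delta/m))$. Also, $\lambda/\omega=O(m/t^2)=O(\delta/m)$. Thus (8) gives, uniformly in $A$ and $\tau$,
$$-\ln\Pr[X_A\ge\tau]=I(j,u)\bigl(1+O(\delta/m)\bigr),\qquad I(j,u)=\frac{r^2t^7}{2\sigma}\cdot\frac{(j+\kappa+u/t)^2}{j}.\tag{9}$$
The logarithmic term is absorbed because $I(j,u)=\Omega(\kappa t^7)$. Put $I^*=I(\kappa,w)=\Theta(\kappa t^7)$. Taking $\tau=1$ and $\tau=-N/m$ proves (a).

For (b), first let $A\notin\mathcal A$. There are two cases.

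- If $j=\kappa$, then $u\ge w+1$. Hence $I(j,u)/I^*\ge1+2/(2\kappa t+w)\ge1+\delta/2$.
- If $j\ne\kappa$, then $(j+\kappa)^2/j=4\kappa+(j-\kappa)^2/j\ge4\kappa+1/m$. In comparison, $(2\kappa+w/t)^2/\kappa=4\kappa+O(m^{-3})$. Hence $I(j,u)/I^*\ge1+\Omega(1/(\kappa m))\ge1+\delta/2$.

By (9), $A$ is critical with probability at most $\gamma e^{-\Omega(\delta I^*)}=\gamma e^{-\Omega(t^6)}$, which is negligible.

Next, let $A,A'\in\mathcal A$ be distinct. If both are critical, then $X_A+X_{A'}\ge-2N/m$. This sum has mean $2\mathbb EX_A$. Its variance is
$$\bigl(4|A\cap A'|+|A\triangle A'|\bigr)\sigma t^3N+O(\kappa tN)\le(4\kappa-2)\sigma t^3N\bigl(1+O(t^{-2})\bigr).$$
By (7), both sets are critical with probability at most
$$\exp\Bigl(-I^*\frac{4\kappa}{4\kappa-2}\bigl(1-O(\delta/m)\bigr)\Bigr)\le\gamma e^{-\Omega(t^7)}.$$
A union bound over at most $2^m$ sets and $4^m$ pairs completes the proof. □

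## Appendix B: The deficiency of a regular selection

*Proof of Lemma 4(a).* Taking all present vertices of $U_A$ in (2) gives $\Delta\ge X_A-\chi_A$. As $\Delta\ge J\ge0$, we have
$$\Delta\ge J+\sum_{A\in\mathcal A}(X_A-\chi_A)^+\tag{10}$$
whenever at most one term on the right is positive. The right-hand side is always at most $2^{O(m)}$. It therefore suffices to show that two positive terms occur with negligible probability.

For two members of $\mathcal A$, this is Lemma 2(b). Now fix $z\in U$ and $A\in\mathcal A$. The event that $z$ is present and isolated has probability $O(\gamma^{0.9})$. It depends only on the edges at $z$, the presence of $z$, and the availability of at most $d$ other vertices.

Resample these at most $d+1$ vertex states. This gives a copy of $X_A$ that is independent of the event, and differs from $X_A$ by at most $d+1\le N/m$. By Lemma 2(a), the probability that $z$ is present and isolated and that $X_A\ge1$ is at most $\gamma^{1.9-o(1)}$. Summing over $z$ and $A$ proves (a). □

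*Proof of Lemma 4(b).* Choose a random regular selection with hub set $S$: every ordinary vertex of $U_e$ independently selects a uniformly random $d$-subset of $\Gamma_e$. By randomly relabelling each $R_e$, we may also regard the $D$ neighbors in $R_e$ of its terminal as an independent, uniformly random subset.

We show that the reverse of (10) holds except with negligible probability. Since $\Delta\le|U|$, averaging over the selection then proves (b).

The counts $Y$ used below are binomial, or are hypergeometric counts whose elements are retained independently with probability $p_E$. Sampling without replacement gives no larger expectation of a convex function of the sum than sampling with replacement [Hoeffding, 1963, Theorem 4]. Hence $\mathbb E\zeta^Y\le e^{-(1-\zeta)\mathbb EY}$ for $0\le\zeta\le1$. In particular,
$$\Pr[Y=0]\le e^{-\mathbb EY},\qquad \Pr[Y\le j]\le100^je^{-0.99\,\mathbb EY}.\tag{11}$$

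Put $s=t^6$, so that $ms=o(d)$ and $2ms\le N/m$. A vertex of $U_e$ is *weak* if at most $s$ selected, passing edges join it to available vertices of $R_e$. A pair $(e,z)$ with $z\in\Gamma_e$ is *weak* if at most $ms$ selected, passing edges join $z$ to present ordinary vertices of $U_e$.

We claim that each of the following properties fails with negligible probability.

1. Every $U_e$ has at least $0.99p_V|U_e|$ present ordinary vertices, and every $R_e$ has at least $0.99r|R_e|$ available vertices.
2. For every $e$, any $s$ ordinary vertices of $U_e$ and any $s$ vertices of $\Gamma_e$ are joined by some selected, passing edge.
3. At most one vertex is weak.
4. If a set $A$ is critical, then $A\in\mathcal A$, and no vertex or pair is weak.

By Bernstein's inequality, property 1 fails with probability $e^{-\Omega(t^{11})}$, which is negligible.

For property 2, there are at most $m|V|^{2s}=e^{o(d)}$ choices of $e$ and the two sets. By (11) and independence, each choice fails with probability at most $\exp(-p_Es^2d/|\Gamma_e|)=e^{-\Omega(td)}$. The total is negligible, since $d=\Theta(\ln(1/\gamma))$.

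For properties 3 and 4, condition on the presence of the vertices of $U$ and the availability of those of $R$, assuming property 1. This determines which sets are critical. We have $|R_e|/|\Gamma_e|=1-o(1)$ and $|U_e|/|\Gamma_e|=1-\alpha-o(1)$. So the counts defining weak vertices and weak pairs all have conditional mean at least $0.98\pi d$. By (11), a given vertex or pair is weak with conditional probability at most
$$100^{ms}e^{-0.97\pi d}\le e^{-0.9\pi d}\le\theta^{0.75d}\le\gamma^{2/3}.$$
Here we used $\ln(1/\theta)\le1.2\pi$, which holds because $\pi\le1/4$.

Distinct vertices are weak independently under this conditioning. Property 3 thus fails with conditional probability at most $m^{O(1)}\gamma^{4/3}$. By Lemma 2(a), the probability that property 1 holds, a member of $\mathcal A$ is critical, and some vertex or pair is weak is at most $2^{O(m)}\gamma^{5/3-o(1)}$. Together with Lemma 2(b), this establishes the claim.

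Assume now that all four properties hold and that $\Delta>0$. Let $P$ attain the maximum in (2), and put
$$A=\{e:|P\cap U_e|>s\}.$$
For $e\notin A$, every vertex of $P\cap U_e$ is weak. Otherwise, deleting $P\cap U_e$ would remove at most $s$ vertices from $P$ and more than $s$ from $\mathcal N(P)$, because $R_e$ has no neighbors in $U\setminus U_e$.

If $A$ is empty, then property 3 shows that $P$ is a single isolated vertex. In that case $\Delta=1\le J$.

Suppose that $A$ is nonempty, and let $W$ be the set of available vertices of $\Gamma_A$ outside $\mathcal N(P)$. By property 2, $|W\cap\Gamma_e|<s$ for every $e\in A$, so $|W|<ms$. Since $|P\setminus U_A|\le ms$, we get $0<\Delta\le X_A+2ms$. Thus $A$ is critical. By property 4, we have $A\in\mathcal A$ and nothing is weak, so $P\subseteq U_A$.

Let $P'$ be the set of all present vertices of $U_A$. If $W$ contained a vertex, that vertex would have more than $ms$ neighbors in $P'\setminus P$, since no pair is weak. We would then have
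$$|P'|-|P|>ms\ge|W|+1\ge|\mathcal N(P')|-|\mathcal N(P)|,$$
where the added 1 accounts for the hub. This contradicts the choice of $P$, so $W$ is empty.

If $P=P'$, then $\Delta=X_A-\chi_A$. Otherwise, $\Delta\le X_A-1\le X_A-\chi_A$. In all cases the reverse of (10) holds. □
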